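\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[left=1.3in,right=1.3in,top=1in,bottom=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\lab}{lab}

\title{The Sample Complexity of Private Sampling \\ from Bounded-Degree Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

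\begin{document}
\maketitle

\begin{abstract}
A private sampler is a differentially private algorithm that receives samples of an unknown distribution and outputs one point with nearly the same law. This task is known to be cheaper than learning for Gaussians and for some product measures. We determine its sample complexity, up to logarithmic factors, for Ising models on a known graph with $d$ vertices and bounded degree, at every non-critical temperature. With privacy parameter $\eps$, it is $\sqrt d/\eps$ when the couplings are below the tree uniqueness threshold and $d+\sqrt d/\eps$ when they are above it. In both regimes the dependence on the accuracy is only polylogarithmic. Thus, phase coexistence has a statistical cost, but this cost is added to the cost of privacy and does not multiply it. The low-temperature sampler combines unbiased estimates of the Gibbs weights with a robust estimate of the energy of each configuration. The matching lower bound follows from an unconditional memorization theorem: with fewer than $d/\mathrm{polylog}(d)$ samples, any accurate generator must reproduce the phase of one of its training points.
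\end{abstract}

\section{Introduction}

Private samplers are generative models that turn a dataset drawn from an unknown distribution into a synthetic point with approximately the same law, while guaranteeing differential privacy \citep{dwork2006}. They were introduced by \citet{rsss2021}. Without the privacy constraint, returning a training point would be a perfect solution. The problem therefore measures how much data is needed to generate without copying.

The standard way to build a private sampler is to learn the distribution privately and then draw from the estimate. This can be wasteful. For products of $d$ bits with biases bounded away from $0$ and $1$, \citet{rsss2021} showed that the sample size of a private sampler grows like $\sqrt d$, while that of a learner grows like $d$. They also found families where the two tasks are about equally hard, and asked what happens for other families. Subsequent work has concentrated on Gaussians \citep{ghazi2023,iverson2025}. These samplers use independence or linearity to make the estimation error average out exactly, and neither property is available for an interacting Gibbs measure.

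Ising models are the basic example of such measures. On graphs of bounded degree, the \emph{computational} complexity of sampling from a given model changes at the uniqueness threshold of the regular tree \citep{weitz2006,sly2010,slysun2014}. The \emph{statistical} complexity of learning in total variation does not: it is linear in $d$ at every temperature \citep{devroye2020}. We show that the statistical complexity of private sampling does change at this threshold, and we find its value on both sides.

\section{Problem setup and main results}\label{sec:setup}

Fix an integer $\Delta\ge3$ and reals $\beta,H>0$. Let $G=(V,E)$ be a graph with $d$ vertices and maximum degree at most $\Delta$, and let $\Omega=\{\pm1\}^V$. We denote by $\cI(G,\beta)$ the set of measures
\begin{equation}\label{eq:ising}
\mu(x)\propto\exp\Big(\sum_{uv\in E}J_{uv}x_ux_v+\sum_{v\in V}h_vx_v\Big),\qquad |J_{uv}|\le\beta,\quad |h_v|\le H .
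\end{equation}
The graph is known, while the couplings and the fields are not. The uniqueness threshold is $\beta_c=\artanh(1/(\Delta-1))$.

A randomized map $\mathsf A:\Omega^n\to\Omega$ is \emph{$(\eps,\delta)$-private} if
\begin{equation}\label{eq:dp}
\Prob(\mathsf A(D)\in S)\le e^{\eps}\,\Prob(\mathsf A(D')\in S)+\delta\qquad\text{for all }S\subseteq\Omega
\end{equation}
whenever the datasets $D$ and $D'$ differ in one entry. Its \emph{error} at $\mu$ is the total variation distance between $\mu$ and the law of $\mathsf A(X_1,\dots,X_n)$, where the $X_i$ are i.i.d.\ from $\mu$. This law averages over the data as well as the internal randomness. Let $n^\star(d,\eps,\delta,\alpha)$ be the least $n$ such that, for every $G$ as above, some $(\eps,\delta)$-private map has error at most $\alpha$ on all of $\cI(G,\beta)$.

To our knowledge, the best available upper bound comes from private learning, and the best lower bound from product measures \citep{bun2019,rsss2021}. They read
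\[
\widetilde\Omega\Big(\frac{\sqrt d}{\eps}\Big)\le n^\star\le\widetilde O\Big(\frac d{\alpha^2}+\frac d{\alpha\eps}\Big).
\]
Here and below, a tilde hides powers of $\log(d/(\eps\delta\alpha))$ and constants that depend on $\Delta,\beta,H$. Our main result closes this gap.

\begin{theorem}\label{thm:main}
For all sufficiently large $d$, all $\eps\in(0,1]$, $\alpha\in(0,1/2]$ and $\delta\in(0,\eps/d]$,
\[
n^\star(d,\eps,\delta,\alpha)=
\begin{cases}
\widetilde\Theta\big(\sqrt d/\eps\big)&\text{if }\beta<\beta_c,\\[2pt]
\widetilde\Theta\big(d+\sqrt d/\eps\big)&\text{if }\beta>\beta_c.
\end{cases}
\]
\end{theorem}

For constant $\eps$, the exponent of $d$ jumps from $1/2$ to $1$ at $\beta_c$. For $\eps\le d^{-1/2}$ the jump disappears, and an Ising model at any temperature is as easy to sample privately as a product measure. Some restriction on $\delta$ is necessary, since returning a random training point is $(0,1/n)$-private and has no error.

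The upper bounds are Theorems~\ref{thm:high} and~\ref{thm:all}, and the lower bounds are Corollary~\ref{cor:low} and Proposition~\ref{prop:product}. We also show that under pure privacy ($\delta=0$) there is no transition: the complexity is $\widetilde\Theta(d/\eps)$ for every $\beta$ (Proposition~\ref{prop:pure}). The sampler for $\beta<\beta_c$ runs in polynomial time. The sampler for general $\beta$ does not, and that result concerns sample complexity only.

\textbf{Related work.}
Besides the works above, \citet{moayedi2026} study the private generation of many Gaussian samples. \citet{zhang2020} study private estimation of the graph and of the parameters of a Markov random field. Sample amplification \citep{axelrod2020,axelrod2024} is a different formalization of generation without learning, in which the output may contain training points.

The result closest to our lower bound is that of \citet{risteski2026}. They encode a cryptographic construction in Ising models beyond the spectral threshold, and conclude that \emph{efficient} generators must either memorize or hallucinate. Theorem~\ref{thm:memo} is a dichotomy of the same type for a smaller number of samples. It holds for all algorithms, needs no hardness assumption, and starts at $\beta_c$. Its proof uses the phase gadgets of \citet{sly2010}, in the form given by \citet{cai2016}, and the integration by parts that underlies fingerprinting and score attacks \citep{bun2014,cai2023}.

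Our algorithms borrow several known devices. Copying a spin from a training example with a matching neighborhood is the idea behind the texture synthesis of \citet{efros1999}. Replacing an unnormalized density by an unbiased estimate is the pseudo-marginal principle \citep{andrieu2009}, and our estimates come from inverse binomial sampling \citep{degroot1959}. Truncating an exponential mechanism and checking the truncation by propose-test-release \citep{dworklei2009} is due to \citet{brown2021}. The new step is to estimate the energy of each of the $2^d$ configurations by its own robust statistic, in a way that keeps the Gibbs weights almost unbiased.

\section{Background}\label{sec:background}

In this section we fix notation and state the three external results on which the proofs rely.

\textbf{Notation.}
The constants $c,C>0$ depend only on $\Delta,\beta,H$ and may change from line to line. We write $\one$ for the all-plus vector, $\ind$ for an indicator, $\partial v$ for the set of neighbors of $v$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Let $\cA=\{(v,z):v\in V,\ z\in\{\pm1\}^{\partial v}\}$. For $a=(v,z)\in\cA$, set
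\[
p_a=\mu(x_v=1\mid x_{\partial v}=z)\in[p_{\min},1-p_{\min}],\qquad p_{\min}=\big(1+e^{2(\Delta\beta+H)}\big)^{-1}.
\]
We fix a partition of $V$ into independent sets $V_0,\dots,V_\Delta$.

In the upper bounds $\eps,\delta,\alpha\in(0,1]$, and $\ell=\lceil C_0\log(2d/(\eps\delta\alpha))\rceil$ for a large constant $C_0$. A quantity is \emph{negligible} if it is at most $C(d\ell/\eps)^Ce^{-c\ell}$, with $c,C$ independent of $C_0$. By increasing $C_0$, we may assume that $\ell$ exceeds any given constant, and that each of the finitely many negligible bounds below is at most $\alpha\delta\eps/(100\ell^2)$.

\textbf{Composition.}
Releasing the outputs of $m$ mechanisms that are each $(\eps_1,0)$-private is $\big(\eps_1\sqrt{2m\log(1/\delta)}+m\eps_1(e^{\eps_1}-1),\,\delta\big)$-private \citep{dwork2010}.

\textbf{Entropy decay.}
The influence matrix of $\mu$ is indexed by vertex-spin pairs. Its entries are $\mu(x_u=s'\mid x_v=s)-\mu(x_u=s')$ for $u\ne v$, and zero for $u=v$. The measure is $\kappa$-spectrally independent if the largest eigenvalue of this matrix is at most $\kappa$ after conditioning on any set of spins. The \emph{block dynamics} picks a uniform $j\in\{0,\dots,\Delta\}$ and resamples the spins in $V_j$ from their conditional law. We use the following case of the block factorization theorem of \citet[Theorem~1.7]{blanca2021}, which allows edge-dependent interactions.

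\begin{theorem}[\citealp{blanca2021}]\label{thm:blanca}
If $\mu\in\cI(G,\beta)$ is $\kappa$-spectrally independent, then each step of the block dynamics contracts the relative entropy with respect to $\mu$ by a factor $1-c'$, where $c'>0$ depends only on $\kappa,\Delta,p_{\min}$.
\end{theorem}

\textbf{Phase gadgets.}
The next statement is Lemma~9 of \citet{cai2016} for the antiferromagnetic Ising model without field, restricted to the terminals on one side of their bipartite gadget.

\begin{theorem}[\citealp{cai2016}]\label{thm:gadget}
Let $\beta>\beta_c$ with $e^{-2\beta}$ rational. There are $0<q^-<q^+<1$ with the following property. For all $t\in\mathbb N$ and $\eta\in(0,1/2)$, there is a graph of maximum degree at most $\Delta$, with $\mathrm{poly}(t,1/\eta)$ vertices, containing $t$ \emph{terminals} of degree at most $\Delta-1$. In the Ising model on this graph with couplings $-\beta$ and no field, the terminals have law $r(\sigma)\,(Q^+(\sigma)+Q^-(\sigma))/2$, where $|r-1|\le\eta$ and $Q^\pm$ is the law of $t$ independent spins equal to $1$ with probability $q^\pm$.
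\end{theorem}

\section{Algorithm below the uniqueness threshold}\label{sec:high}

Both of our samplers begin by removing the correlations from the data. A \emph{table} is a random element of $\{0,1\}^{\cA}$ whose entries are independent with means $p_a$.

\begin{lemma}\label{lem:table}
For every $\beta$, there is a map $\Omega^{(\Delta+1)\ell}\to\{0,1\}^{\cA}$, depending only on $G$ and $\ell$, whose output on i.i.d.\ samples from any $\mu\in\cI(G,\beta)$ is within negligible total variation distance of a table.
\end{lemma}

We apply this map to disjoint groups of samples. Each sample affects one table, so privacy with respect to tables implies privacy with respect to samples. We use at most $C(d\ell/\eps)^C$ tables, so in the accuracy analysis we may treat them as exact at a negligible cost.

Alg.~\ref{alg:high} runs the block dynamics with estimated conditional probabilities. The estimates are far too noisy to identify $\mu$ in total variation. However, they are independent and unbiased, so the noise does not change the law of the chain.

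\begin{algorithm}[h]
\caption{Private block dynamics}\label{alg:high}
\begin{algorithmic}
\STATE \textbf{Input:} $\ell$ batches of $N=\lceil\ell\sqrt d/\eps\rceil$ tables. Initialize $Y=\one$.
\FOR{$t=1,\dots,\ell$}
\STATE Let $\hat p$ be the average of batch $t$, with entries clipped to $[p_{\min}/2,1-p_{\min}/2]$.
\STATE Draw $j$ uniformly from $\{0,\dots,\Delta\}$.
\STATE Independently for $v\in V_j$, set $Y_v=1$ with probability $\hat p_{(v,Y_{\partial v})}$, and $Y_v=-1$ otherwise.
\ENDFOR
\STATE \textbf{Output:} $Y$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:high}
Alg.~\ref{alg:high} is $(\eps,\delta)$-private and uses $O(\ell^3\sqrt d/\eps)$ samples. If $\beta<\beta_c$, its error is at most $\alpha$ on $\cI(G,\beta)$.
\end{theorem}

The proofs are in Appendix~\ref{app:high}.

\section{Algorithm for arbitrary temperatures}\label{sec:all}

Above $\beta_c$ the block dynamics can take exponentially long to mix, so we estimate the Gibbs weights directly. Order the vertices. For $x\in\Omega$, let $S(x)\subseteq\cA$ consist of the pairs $(v,z)$ such that $x_v=-1$, $z_u=x_u$ for $u<v$, and $z_u=1$ for $u>v$. Passing from $\one$ to $x$ one spin at a time gives
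\begin{equation}\label{eq:w}
w(x):=\frac{\mu(x)}{\mu(\one)}=\prod_{a\in S(x)}\frac{1-p_a}{p_a},\qquad |S(x)|\le d .
\end{equation}
We write $Z=\sum_xw(x)$ and set
\begin{equation}\label{eq:params}
\eps_0=\eps/\ell^2,\qquad k=\lceil\ell/\eps_0\rceil,\qquad W=\ell^3\sqrt d,\qquad M=\lceil\ell^4d+16kW\rceil .
\end{equation}

\textbf{Unbiased weights.}
Take $2\ell$ tables. Let $N_a$ be the length of the initial run of zeros in entry $a$ of the first $\ell$ tables, and $N'_a$ the length of the initial run of ones in entry $a$ of the other $\ell$. Define the \emph{record} $\Lambda\in[-\ell,\ell]^{\cA}$ by
\begin{equation}\label{eq:record}
e^{\Lambda_a/M}=\prod_{i=1}^{N_a}\Big(1+\frac1{iM}\Big)\prod_{i=1}^{N'_a}\Big(1-\frac1{iM}\Big),
\end{equation}
and put $\Lambda(x)=\sum_{a\in S(x)}\Lambda_a$. The mean of \eqref{eq:record} is almost exactly $((1-p_a)/p_a)^{1/M}$. Hence, for a \emph{batch} $D=(\Lambda^1,\dots,\Lambda^M)$ of independent records,
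\[
\hat w_D(x)=\exp\Big(\frac1M\sum_{g=1}^M\Lambda^g(x)\Big)
\]
is an almost unbiased estimate of $w(x)$. Its relative fluctuations are small once $M\gg d$, which accounts for the first term in $M$.

\textbf{Robust energies.}
Up to logarithms, one record can change $\log\hat w_D(x)$ by $d/M$, and a sampler based on $\hat w_D$ would need $M\approx d/\eps$. For a \emph{fixed} $x$, though, the values $\Lambda^g(x)$ typically lie within about $\sqrt d$ of each other. This fails for some $x$ in a typical batch, and those $x$ depend on the data. We therefore handle outliers separately for each configuration.

For $y\in\R^M$, let $\out(y)$ be the least number of entries that must be deleted so that the others lie in an interval of length $W$. When $\out(y)\le M/4$, let $\hub(y)$ be the estimator of \citet{huber1964}, namely the root $\theta$ of
\[
\Psi_y(\theta)=\sum_{g=1}^M\max\{-2W,\min\{2W,y_g-\theta\}\}.
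\]
The root is unique by Lemma~\ref{lem:huber}. We write $\out_D(x)$ and $\hub_D(x)$ for these quantities at $y=(\Lambda^g(x))_{g\le M}$, and define
\begin{equation}\label{eq:f}
f_D(x)=\exp\big(\hub_D(x)-\eps_0\out_D(x)\big)\,\ind\{\out_D(x)\le3k\},\qquad Z_D=\sum_{x\in\Omega}f_D(x).
\end{equation}

Dividing by the random normalizer $Z_D$ would introduce a bias, which the rejection step in Alg.~\ref{alg:all} removes. The cutoff in \eqref{eq:f} could violate privacy, which the initial test prevents. For this test, call a dataset of records \emph{stable} if the subroutine $\cM$ satisfies \eqref{eq:dp}, with parameters $(\eps/2,\delta)$, for this dataset and every dataset obtained from it by replacing one record.

\begin{algorithm}[h]
\caption{Private sampling at any temperature}\label{alg:all}
\begin{algorithmic}
\STATE \textbf{Input:} batches $D_0,\dots,D_\ell$ of $M$ records.
\STATE Let $\mathrm{dist}$ be the least number of records whose replacement makes the input unstable, capped at $k$.
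\STATE Draw a Laplace variable $\zeta$ of scale $2/\eps$. If $\mathrm{dist}+\zeta\le(2/\eps)\log(1/\delta)$, output $\one$. Otherwise run $\cM$.
\STATE \textbf{Subroutine $\cM$:}
\FOR{$t=1,\dots,\ell$}
\STATE Set $\pi_t=\min\{1/2,\ Z_{D_t}/(8Z_{D_0})\}$, or $\pi_t=0$ if $Z_{D_0}=0$.
\STATE With probability $\pi_t$, output a sample from $f_{D_t}/Z_{D_t}$ and stop.
\ENDFOR
\STATE Output $\one$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:all}
For every $\beta>0$, Alg.~\ref{alg:all} is $(\eps,\delta)$-private, uses $O(\ell^7d+\ell^9\sqrt d/\eps)$ samples, and has error at most $\alpha$ on $\cI(G,\beta)$.
\end{theorem}

Without the robust step, the same construction is optimal for pure privacy.

\begin{proposition}\label{prop:pure}
For every $\beta>0$, all large $d$, $\eps\in(0,1]$ and $\alpha\in(0,1/2]$,
\[
c\,d/\eps\le n^\star(d,\eps,0,\alpha)\le C\,(d/\eps)\log^7\big(d/(\eps\alpha)\big).
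\]
\end{proposition}

Both results are proved in Appendix~\ref{app:all}.

\section{Links between phase coexistence and memorization}\label{sec:lower}

We now show that the term $d$ in Theorem~\ref{thm:all} is necessary above the threshold. The reason does not involve privacy, which explains why the term is free of $\eps$. In this section $o(1)$ refers to $d\to\infty$ and is uniform over algorithms.

\begin{theorem}\label{thm:memo}
Let $\beta>\beta_c$. For every large $d$, there are a graph $G_d$ with $d$ vertices and maximum degree at most $\Delta$, a labeling $\lab:\Omega\to\mathcal L\cup\{\bot\}$, a random measure $\mu\in\cI(G_d,\beta)$, and a set $\cV_\mu\subseteq\{\lab\ne\bot\}$ of \emph{valid} configurations, such that:
\begin{itemize}
\item[(i)] $\E\,\mu(\cV_\mu)=1-o(1)$ and $\E\max_{b\in\mathcal L}\mu(\lab=b)\le d^{-3}$.
\item[(ii)] If $Y$ is computed by any randomized algorithm from $n\le d/\log^Cd$ i.i.d.\ samples $X_1,\dots,X_n$ of $\mu$, then
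\[
\Prob\big(Y\in\cV_\mu\ \text{ and }\ \lab(Y)\notin\{\lab(X_1),\dots,\lab(X_n)\}\big)=o(1).
\]
\end{itemize}
\end{theorem}

The labels are the phases of the model, and they are indexed by the words of a linear code. All couplings are known. The unknown parameters are fields of size roughly $d^{-1/2}$, which together determine the phases that carry most of the mass. By (i), an independent sample almost always has a new label. By (ii), no algorithm can find a new label that is also valid. Since a label singles out a training point, this rules out privacy even for large $\eps$.

\begin{corollary}\label{cor:low}
Let $\beta>\beta_c$, $\eps\le\log d$ and $n\le d/\log^Cd$. Every $(\eps,\delta)$-private sampler has error at least $1-n\delta-o(1)$ at some $\mu\in\cI(G_d,\beta)$.
\end{corollary}

The dependence on $\delta$ is exact: for $n\delta\le1$, a sampler may return a random training point with probability $n\delta$, and $\one$ otherwise. The other term in Theorem~\ref{thm:main} comes from product measures. The next bound is a version of one by \citet{rsss2021}. We include a short proof to cover our range of parameters.

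\begin{proposition}\label{prop:product}
For every $G$, $\beta$ and $\eps\le1$, every $(\eps,\delta)$-private sampler has error at least $1-12n(\eps/\sqrt d+\delta)-o(1)$ at some product measure in $\cI(G,\beta)$.
\end{proposition}

The proofs, including that of Theorem~\ref{thm:main}, are in Appendix~\ref{app:lower}.

\section{Discussion and outlook}

In this work we separate two costs of private generation from an Ising model. Hiding the influence of one training point takes about $\sqrt d/\eps$ samples at any temperature. Finding a typical phase that is absent from the data can take about $d$ samples above the uniqueness threshold. The sample complexity is their sum.

Three questions remain open. At $\beta=\beta_c$ our bounds leave a gap when $\eps\gg d^{-1/2}$. Our hard instances use couplings of both signs, so ferromagnets may be easier. Finally, we assume that the graph is known. When the nonzero couplings are bounded away from zero it can be learned privately first \citep{zhang2020}, but we do not treat unknown graphs with arbitrarily weak edges.

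\appendix

\section{Proofs of Section~\ref{sec:high}}\label{app:high}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Assign $\ell$ samples to each class $V_j$. For $v\in V_j$ and $z\in\{\pm1\}^{\partial v}$, find the first of these samples with $x_{\partial v}=z$, and write $\ind\{x_v=1\}$ in entry $(v,z)$. If there is no such sample, write $0$.

For every $j$, condition on the coordinates outside $V_j$ of the samples assigned to $V_j$. This determines which spins are read, and distinct entries read distinct spins. By the Markov property, those spins are conditionally independent with the required means. So the output is exactly a table whenever every pattern is found. Each pattern has probability at least $p_{\min}^\Delta$, so this fails with probability at most $2^\Delta d\exp(-p_{\min}^\Delta\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
The number of samples is $(\Delta+1)\ell^2N$.

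\emph{Privacy.} Replace one table in batch $t$. The rounds before $t$ are unaffected, and the later rounds are post-processing. In round $t$, each $\hat p_a$ moves by at most $1/N$. Given $Y$ and $j$, each of the at most $d$ coin tosses is therefore $(\eps_1,0)$-private, with $\eps_1=2/(p_{\min}N)\le C\eps/(\ell\sqrt d)$. Since $\log(1/\delta)\le\ell$, composition gives parameters $(C\eps/\sqrt\ell,\delta)$, and $C/\sqrt\ell\le1$.

\emph{Accuracy.} By Hoeffding's inequality, the probability that any entry is ever clipped is at most $2\ell|\cA|\exp(-p_{\min}^2N/2)$, which is negligible. Consider the algorithm without clipping. In each round the $\hat p_a$ are independent of each other and of $(Y,j)$, with $\E\hat p_a=p_a$. Distinct vertices use distinct entries. Hence each round is exactly one step of the block dynamics of $\mu$. The initial relative entropy is $\log(1/\mu(\one))\le d\log(1/p_{\min})$. By Lemma~\ref{lem:si}, Theorem~\ref{thm:blanca} and Pinsker's inequality, the distance to $\mu$ after $\ell$ steps is negligible.
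\end{proof}

The next lemma is the argument of \citet{weitz2006} and \citet{chen2020}. We give the proof because our couplings vary in size and sign.

\begin{lemma}\label{lem:si}
If $\beta<\beta_c$, every $\mu\in\cI(G,\beta)$ is $C$-spectrally independent.
\end{lemma}

\begin{proof}
Conditioning on spins produces an Ising model on a subgraph with different fields. It is thus enough to bound the influence matrix for arbitrary real fields. Let $\psi_v=\artanh\E_\mu x_v$, and let $u_1,\dots,u_j$ be the neighbors of $v$. Change the spin of $v$ as seen by one neighbor at a time. The ratio $\mu(x_v=1)/\mu(x_v=-1)$ telescopes, and
\[
\psi_v=h_v+\sum_{i=1}^j\artanh\big(\tanh J_{vu_i}\tanh\psi^{(i)}_{u_i}\big).
\]
Here $\psi^{(i)}$ refers to the model on $G-v$ in which the field at $u_{i'}$ is shifted by $-J_{vu_{i'}}$ for $i'<i$, and by $J_{vu_{i'}}$ for $i'>i$. The map $t\mapsto\artanh(\tanh J\tanh t)$ is $|\tanh J|$-Lipschitz, so
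\[
\sum_u|\partial_{h_u}\psi_v|\le1+\tanh\beta\sum_{i=1}^j\sum_u|\partial_{h_u}\psi^{(i)}_{u_i}| .
\]
Each $u_i$ has degree at most $\Delta-1$ in $G-v$. By induction on the number of vertices, the left side is at most $(1-(\Delta-1)\tanh\beta)^{-1}$ when $j\le\Delta-1$. One more application bounds it by a constant when $j=\Delta$.

Finally, $\mathrm{Cov}(x_v,x_u)=\mathrm{Var}(x_v)\,\partial_{h_u}\psi_v$. Each influence of $v$ on $u$ is therefore at most $|\partial_{h_u}\psi_v|$ in absolute value. So the absolute row sums of the influence matrix are bounded, and so are its eigenvalues.
\end{proof}

\section{Proofs of Section~\ref{sec:all}}\label{app:all}

Define
\[
f^-_D(x)=e^{\hub_D(x)}\ind\{\out_D(x)=0\},\qquad f^+_D(x)=e^{\hub_D(x)}\ind\{\out_D(x)\le4k\}.
\]
These are well defined because $4k\le M/4$, and they satisfy $f_D^-\le f_D\le f_D^+$. We call a batch \emph{typical} if $\sum_xf^-_D(x)\ge Z/2$ and $\sum_xf^+_D(x)\le2Z$. In that case $Z/2\le Z_D\le2Z$.

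\begin{proof}[Proof of Theorem~\ref{thm:all}]
There are $(\ell+1)M$ records, and each uses $2(\Delta+1)\ell^2$ samples. Together with \eqref{eq:params}, this gives the sample size.

\emph{Privacy.} Each sample affects one record. The quantity $\mathrm{dist}$ changes by at most one when a record is replaced, so the outcome of the test is $(\eps/2,0)$-private. Consider \eqref{eq:dp} for neighboring inputs. If the first input is stable, \eqref{eq:dp} follows by combining this bound with the $(\eps/2,\delta)$ bound for $\cM$. If it is unstable, then $\mathrm{dist}=0$ and $\cM$ is run with probability $\delta/2$. Otherwise the output is the constant $\one$, so \eqref{eq:dp} again holds.

\emph{The test passes.} By Lemma~\ref{lem:moments}, all batches are typical except with negligible probability. Then $\mathrm{dist}=k$ by Lemma~\ref{lem:stable}, and the test fails with probability at most $e^{-\eps k/2}/\delta\le e^{-\ell}$. It remains to bound the error of $\cM$.

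\emph{The rejection step.} Condition on a typical $D_0$. The rounds of $\cM$ are then i.i.d., and each one, if reached, outputs $x$ with probability $\nu(x)=\E[\pi_1f_{D_1}(x)/Z_{D_1}]$, where $0/0=0$. The ratio $8Z_{D_0}\pi_1/Z_{D_1}$ lies in $[0,1]$, and it equals $1$ when $D_1$ is typical. Hence
\[
\sum_x\big|8Z_{D_0}\nu(x)-w(x)\big|\le\sum_x\big|\E f_{D_1}(x)-w(x)\big|+\E\big[Z_{D_1}\ind\{D_1\text{ is not typical}\}\big].
\]
By Lemma~\ref{lem:moments} and the Cauchy--Schwarz inequality, the right side is $Z$ times a negligible quantity. It follows that $\nu(\Omega)\ge1/20$, and that $\nu/\nu(\Omega)$ is within negligible distance of $w/Z=\mu$. All rounds reject with probability at most $(19/20)^\ell$. Otherwise the output has law $\nu/\nu(\Omega)$.
\end{proof}

\begin{lemma}\label{lem:huber}
Let $y\in\R^M$ have $\out(y)\le M/4$, mean $\bar y$, and range $\Gamma=\max_gy_g-\min_gy_g$. Then $\Psi_y$ has a unique root, and $|\hub(y)-\bar y|\le\out(y)\Gamma/M$. If $y'$ differs from $y$ in one entry, then $|\out(y')-\out(y)|\le1$. If moreover $\out(y')\le M/4$, then
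\[
|\hub(y')-\hub(y)|\le6W/M\le1/k .
\]
\end{lemma}

\begin{proof}
Delete $\out(y)$ entries so that the others lie in an interval of length $W$, and let $m$ be the mean of the retained entries. For $\theta\in[m-W,m+W]$ no retained entry is clipped. So $\Psi_y$, which is continuous and non-increasing, has slope at most $-3M/4$ on this interval. Also $|\Psi_y(m)|\le2W\out(y)\le WM/2$. Thus the root is unique and lies within $2W/3$ of $m$.

The root lies between the smallest and largest entries. At the root, only deleted entries are clipped, each by at most $\Gamma$. This gives $M|\bar y-\hub(y)|\le\out(y)\Gamma$.

The bound on $\out(y')$ follows from the definition. Finally $|\Psi_{y'}-\Psi_y|\le4W$ everywhere, while $\Psi_y$ has opposite signs and absolute value at least $4.5W$ at the two points $\hub(y)\pm6W/M$. So the root of $\Psi_{y'}$ lies between these points.
\end{proof}

\begin{lemma}\label{lem:moments}
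Let $D$ be a batch built from independent tables. For each $x\in\Omega$, the relative bias $|\E f_D(x)/w(x)-1|$ is negligible, uniformly in $x$. Moreover $\|Z_D\|_2\le2Z$, and $D$ is typical with probability at least $1-2\cdot4^{-\ell}$.
\end{lemma}

\begin{proof}
Let $N$ be geometric, with $\Prob(N=j)=p(1-p)^j$ for $j\ge0$. For $|s|<1$, the binomial series gives
\[
\E\prod_{i=1}^N\Big(1+\frac si\Big)=p\sum_{j\ge0}\binom{j+s}{j}(1-p)^j=p^{-s}.
\]
Apply this with $(p,s)=(p_a,1/M)$ and with $(1-p_a,-1/M)$. If the two runs in \eqref{eq:record} were not capped at $\ell$, the mean of $e^{\Lambda_a/M}$ would be exactly $((1-p_a)/p_a)^{1/M}$. The first product in \eqref{eq:record} is at most $N_a+1$ and the second lies in $[0,1]$, so the cap changes the mean by at most $Ce^{-c\ell}$. Now $\hat w_D(x)$ is a product of at most $dM$ independent factors of this form. By \eqref{eq:w}, $|\E\hat w_D(x)/w(x)-1|$ is negligible.

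By Hoeffding's lemma, $U=\log\hat w_D(x)-\E\log\hat w_D(x)$ is sub-Gaussian with variance proxy $\ell^2d/M\le\ell^{-2}$. Hence $\|e^U-1\|_{2\ell}\le\|U\|_{4\ell}\|e^{|U|}\|_{4\ell}\le C\ell^{-1/2}$. Since $\hat w_D(x)/\E\hat w_D(x)=e^U/\E e^U$, we get
\begin{equation}\label{eq:what}
\|\hat w_D(x)/w(x)-1\|_{2\ell}\le1/10 .
\end{equation}

Let $F$ be any of $f_D^-,f_D,f_D^+$, and let $\Gamma$ be the range of $(\Lambda^g(x))_{g\le M}$. If $\Gamma\le W$, then $F(x)=\hat w_D(x)$ by Lemma~\ref{lem:huber}. In all cases, the same lemma and $4k/M\le1/W$ give $0\le F(x)\le\hat w_D(x)e^{\Gamma/W}$. Therefore
\[
|F(x)-\hat w_D(x)|\le\hat w_D(x)\,e^{\Gamma/W}\ind\{\Gamma>W\}.
\]
Each difference $\Lambda^g(x)-\Lambda^{g'}(x)$ is centered and sub-Gaussian with variance proxy $2\ell^2d$. So $\Prob(\Gamma>tW)\le M^2e^{-t^2\ell^4/4}$, and
\[
\E\big[e^{2\ell\Gamma/W}\ind\{\Gamma>W\}\big]\le\sum_{t\ge1}M^2e^{2\ell(t+1)-t^2\ell^4/4}\le e^{-2\ell^2}.
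\]
H\"older's inequality and \eqref{eq:what} now give $\|F(x)-\hat w_D(x)\|_\ell\le2e^{-\ell}w(x)$. This proves the claim on the bias, and it shows that $\|F(x)/w(x)-1\|_\ell\le1/8$.

Averaging over $x$ with weights $w(x)/Z$, Minkowski's inequality gives $\|\sum_xF(x)/Z-1\|_\ell\le1/8$. No union bound over $x$ is needed. In particular $\|Z_D\|_2\le2Z$. By Markov's inequality, $|\sum_xF(x)/Z-1|>1/2$ has probability at most $4^{-\ell}$. We apply this to $F=f_D^-$ and $F=f_D^+$.
\end{proof}

\begin{lemma}\label{lem:stable}
If $D_0,\dots,D_\ell$ are typical, then every dataset obtained from them by replacing at most $k-1$ records is stable.
\end{lemma}

\begin{proof}
Let $D$ be a typical batch, and let $D'$ differ from it in at most $k$ records. We apply Lemma~\ref{lem:huber} one replacement at a time. If $\out_D(x)=0$, then $f_{D'}(x)\ge e^{-1-\eps_0k}f^-_D(x)$. If $\out_{D'}(x)=3k$, then $\out$ stays at most $4k$ along the way, and $f_{D'}(x)\le e^{1-3\eps_0k}f^+_D(x)$. Hence $Z_{D'}\ge e^{-1-\eps_0k}Z/2$, and the mass at the cutoff is small:
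\begin{equation}\label{eq:boundary}
\frac1{Z_{D'}}\sum_{x:\,\out_{D'}(x)=3k}f_{D'}(x)\le4e^{2-2\eps_0k}\le e^{-\ell}.
\end{equation}

Now let $D'$ and $D''$ differ in one record, with both within $k$ replacements of $D$. If $\out_{D'}(x)<3k$, then $\out_{D''}(x)\le3k$ and
\[
f_{D'}(x)\le e^{1/k+\eps_0}f_{D''}(x)\le e^{2\eps_0}f_{D''}(x).
\]
With \eqref{eq:boundary}, this gives $(1-e^{-\ell})Z_{D'}\le e^{2\eps_0}Z_{D''}$. By symmetry,
\begin{equation}\label{eq:lip}
\Big|\log\frac{Z_{D'}}{Z_{D''}}\Big|\le3\eps_0,\qquad
\frac{\sum_{x\in S}f_{D'}(x)}{Z_{D'}}\le e^{5\eps_0}\frac{\sum_{x\in S}f_{D''}(x)}{Z_{D''}}+e^{-\ell}\quad\text{for all }S\subseteq\Omega .
\end{equation}

Consider a dataset as in the statement and replace one more record. Only one batch changes, and \eqref{eq:lip} applies to it. Each $\log\pi_t$ moves by at most $3\eps_0$. So does each $\log(1-\pi_t)$, because $\pi_t\le1/2$. The law of $\cM$ is a mixture of the measures $f_{D_t}/Z_{D_t}$ and the point mass at $\one$, and each mixture weight is a product of at most $\ell$ factors $\pi_t$ or $1-\pi_t$. Thus \eqref{eq:dp} holds with parameters $(3\ell+5)\eps_0\le\eps/2$ and $e^{-\ell}\le\delta$.
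\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pure}]
Define $\ell$ with $\delta$ replaced by $1$, set $M=\lceil\ell^4d/\eps\rceil$, and run $\cM$ with $f_D=\hat w_D$ and no test. One record changes $\log\hat w_D(x)$ by at most $2\ell d/M\le\eps_0$. So \eqref{eq:lip} holds for all neighboring batches without the additive term, and $\cM$ is $(\eps,0)$-private. The bias bound for $\hat w_D$ and \eqref{eq:what} remain valid, so the accuracy proof applies with $f_D^\pm=\hat w_D$. The sample size is $O(\ell^3M)$.

The lower bound is a standard packing argument. For a small $c$, take $e^{cd}$ vectors $z\in\Omega$ with pairwise inner products at most $d/2$. Let $\mu_z$ be the product measure with fields $Hz$, and let $S_z$ be the set of configurations strictly closer to $z$ than to the other chosen vectors. By Hoeffding's inequality and a union bound, $\mu_z(S_z)\ge3/4$. For a sampler with error at most $1/2$, each $S_z$ thus has output probability at least $1/4$ on some dataset. By privacy, it has output probability at least $e^{-\eps n}/4$ on every dataset. The sets $S_z$ are disjoint, so $e^{cd-\eps n}\le4$.
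\end{proof}

\section{Proofs of Section~\ref{sec:lower} and of the main theorem}\label{app:lower}

Let $K$ be a large integer, and set
\[
\lambda=\lceil\log_2K\rceil,\qquad\gamma=\lambda^{-2},\qquad L=\sqrt{\log\lambda},\qquad\mathcal L=\{\pm1\}^{10\lambda}.
\]
Lemma~\ref{lem:base} below provides a constant $\rho\in(0,1)$, vectors $\chi_b\in\{\pm1\}^K$ for $b\in\mathcal L$, and a model $\mu_0$ of the form \eqref{eq:ising} on at most $K\lambda^C$ vertices, with distinguished spins $s=(s_1,\dots,s_K)$. Define $\phi_b=\langle\chi_b,s\rangle/K$. We put $\lab(x)=b$ if
\begin{equation}\label{eq:label}
|\phi_b(x)-\rho|\le\gamma\qquad\text{and}\qquad|\phi_{b'}(x)|\le\gamma\ \text{ for all }b'\ne b,
\end{equation}
and $\lab(x)=\bot$ if there is no such $b$. Since $\gamma<\rho/2$, there is at most one. The lemma guarantees two properties.
\begin{itemize}
\item[(P1)] Under $\mu_0$, the spins $s_v$ are uniform and $4$-wise independent.
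\item[(P2)] Under $\mu_0$, each value of $\lab$, including $\bot$, has probability at most $K^{-10}$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:memo}]
Take $K=\lfloor d/\log^Cd\rfloor$ with $C$ large enough, and add isolated vertices to obtain $G_d$. For $\xi\sim\mathcal N(0,I_K)$, define
\[
\mu_\xi(x)=\frac{\mu_0(x)\,e^{L\langle\xi,s\rangle/\sqrt K}}{Z_\xi},\qquad
u_b=\frac{\langle\xi,\chi_b\rangle}{\sqrt K},\qquad
\cV_\xi=\big\{x:\lab(x)\ne\bot,\ u_{\lab(x)}\ge\rho L/4\big\}.
\]
The spins $s_v$ carry no field under $\mu_0$, so $\mu_\xi\in\cI(G_d,\beta)$ with probability $1-o(1)$. We prove the bounds for Gaussian $\xi$ and then condition on this event, which multiplies each upper bound by at most $1+o(1)$.

\emph{Labels are rare.} By (P1) and Jensen's inequality, $Z_\xi\ge1$. Let $R_\xi^2=\E_{\mu_0}e^{2L\langle\xi,s\rangle/\sqrt K}$. Then $\E R_\xi^2=e^{2L^2}=\lambda^2$, and $\E_{\mu_\xi}|g|\le R_\xi(\E_{\mu_0}g^2)^{1/2}$ for every $g$. Property (P1) gives $\E_{\mu_0}\phi_b^4\le3/K^2$. Together with (P2), this yields
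\begin{equation}\label{eq:transfer}
\max_{b\in\mathcal L\cup\{\bot\}}\mu_\xi(\lab=b)\le R_\xi K^{-5},\qquad
\max_{b\in\mathcal L}\E_{\mu_\xi}\phi_b^2\le2R_\xi/K .
\end{equation}
The first inequality implies the second claim in (i).

\emph{True samples are valid.} Let $s,s'$ be independent under $\mu_0$ and let $Q=\langle s,s'\rangle/K$. Then $|Q|\le1$, $\E Q=0$ and $\E Q^2=1/K$, so
\[
\frac{\E Z_\xi^2}{(\E Z_\xi)^2}=\E e^{L^2Q}\le1+e^{L^2}\E Q^2=1+\frac\lambda K .
\]
Let $X\sim\mu_\xi$. Reweighting the law of $(\xi,X)$ by $Z_\xi/\E Z_\xi$ therefore changes it by $o(1)$ in total variation. Under the reweighted law, $X\sim\mu_0$, and $\xi$ given $X$ is $\mathcal N(Ls/\sqrt K,I_K)$. By (P2), $X$ has a label $b\ne\bot$ with probability $1-o(1)$. Given $X$, the variable $u_b$ is then Gaussian with variance $1$ and mean $L\phi_b(X)\ge\rho L/2$. Since $L\to\infty$, this proves the first claim in (i).

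\emph{The data say little about new labels.} Let $n\le K/\lambda^4$ and $D=(X_1,\dots,X_n)\sim\mu_\xi^{\otimes n}$. Let $\mathcal U\subseteq\mathcal L$ be the set of labels that do not occur in $D$, and put $S_b=\sum_i(\phi_b(X_i)-\E_{\mu_\xi}\phi_b)$. We claim that
\begin{equation}\label{eq:score}
\E\max_{b\in\mathcal U}|S_b|\le C/\lambda .
\end{equation}
Define $S_b^\circ$ in the same way from $\phi_b^\circ=\phi_b\ind\{|\phi_b|\le\gamma\}$. Bernstein's inequality, \eqref{eq:transfer} and $\log|\mathcal L|\le10\lambda$ give
\[
\E\Big[\max_{b\in\mathcal L}|S_b^\circ|\ \Big|\ \xi\Big]\le C\Big(\sqrt{nR_\xi\lambda/K}+\gamma\lambda\Big).
\]
The mean of the right side is at most $C/\lambda$, because $\E R_\xi\le\lambda$. Suppose that no $X_i$ has label $\bot$, and let $b\in\mathcal U$. Then $\phi_b(X_i)=\phi_b^\circ(X_i)$ for all $i$ by \eqref{eq:label}, and hence
\[
|S_b-S_b^\circ|\le n\,\mu_\xi(\lab\in\{b,\bot\})\le2nR_\xi K^{-5}.
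\]
Some $X_i$ has label $\bot$ with probability at most $n\lambda K^{-5}$, and $|S_b|\le2n$ always. This proves \eqref{eq:score}.

\emph{New labels are not valid.} For $b\in\mathcal U$, let $P_b(D)$ be the probability that the output on $D$ has label $b$. For $b\notin\mathcal U$, set $P_b(D)=0$. The function $P_b$ does not depend on $\xi$. The derivative of $\log\mu_\xi^{\otimes n}(D)$ with respect to $\xi$, along the unit vector $\chi_b/\sqrt K$, is $LS_b$. Gaussian integration by parts in this direction gives
\[
\E\big[u_b\tanh(u_b)P_b(D)\big]=\E\big[\tanh'(u_b)P_b(D)\big]+L\,\E\big[\tanh(u_b)P_b(D)S_b\big].
\]
Sum over $b$. Since $\sum_bP_b\le1$, the right side is at most $1+CL/\lambda\le2$ by \eqref{eq:score}. The function $u\tanh u$ is non-negative, and it is at least $\rho L/8$ for $u\ge\rho L/4$. Therefore
\[
\Prob\big(Y\in\cV_\xi,\ \lab(Y)\in\mathcal U\big)\le\frac{16}{\rho L}=o(1).
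\]
This is (ii), after increasing $C$.
\end{proof}

\begin{lemma}\label{lem:base}
Let $\beta>\beta_c$. There is $\rho\in(0,1)$ such that, for all large $K$, there are vectors $\chi_b$ and a model $\mu_0$ of the form \eqref{eq:ising} satisfying (P1) and (P2). Its graph has maximum degree at most $\Delta$ and at most $K\lambda^C$ vertices, and the spins $s_v$ carry no field.
\end{lemma}

\begin{proof}
\emph{The gadget.} By decreasing $\beta$ slightly, we may assume that $e^{-2\beta}$ is rational. The terminal law in Theorem~\ref{thm:gadget} is invariant under $\sigma\mapsto-\sigma$. As $t\to\infty$, the fraction of plus terminals concentrates on $\{q^-,q^+\}$, and each value has probability bounded away from zero. So this set is invariant under $q\mapsto1-q$, and $q^\pm=(1\pm\rho)/2$ for some $\rho\in(0,1)$. It follows that $r(-\sigma)=r(\sigma)$. We use the gadget with $t=3\lambda^2+1$ and $\eta=\gamma/6$, which has $\mathrm{poly}(\lambda)$ vertices.

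\emph{The code.} Choose sets $I_1,\dots,I_K\subseteq\{1,\dots,10\lambda\}$ and put $\chi_b(v)=\prod_{j\in I_v}b_j$. We require that:
\begin{itemize}
\item[(a)] for any one, two, three or four distinct indices, the symmetric difference of the corresponding sets is non-empty;
\item[(b)] $|\langle\chi_b,\chi_{b'}\rangle|\le\gamma K/3$ for all $b\ne b'$.
\end{itemize}
Since $\chi_b\chi_{b'}=\chi_{bb'}$, independent uniform sets fail these conditions with probability at most $4K^42^{-10\lambda}+2|\mathcal L|e^{-K\gamma^2/18}$, which is less than one.

\emph{The circuit.} We compute $b\mapsto\chi_b$ by a circuit in which each gate copies one earlier node or multiplies two. Each input $b_j$ is passed along a chain of $K$ nodes. For each $v$, another chain of gates accumulates the product of the $v$-th nodes of the chains $j\in I_v$, and ends in an output node $o_v$. There are at most $20\lambda K$ nodes.

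A \emph{check} $B$ consists of a gate and its arguments. Thus $|B|\in\{2,3\}$, and every node lies in at most three checks. An assignment $y$ of signs to the nodes satisfies $B$ if $y_B:=\prod_{i\in B}y_i=1$. The assignments that satisfy all checks are the evaluations $y^b$ of the circuit, and $y^b_{o_v}=\chi_b(v)$. For each check $B$, some assignment violates $B$ and no other check: evaluate the circuit with the sign of that gate reversed.

\emph{The model.} Take one gadget for each node. For each check $B$, attach $\lambda^2$ connectors from Lemma~\ref{lem:connector}, each using one fresh terminal from every gadget in $B$. Let $s_v$ be an unused terminal of the gadget $o_v$. This defines $\mu_0$, and the bounds on size and degree hold. Write $\sigma_i=(\sigma_{ij})_{j\le t}$ for the terminals of gadget $i$. Their joint law under $\mu_0$ is the $\sigma$-marginal of
\begin{equation}\label{eq:extended}
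P(y,\sigma)\propto\prod_i\Big(r(\sigma_i)\prod_{j=1}^t(1+\rho y_i\sigma_{ij})\Big)\prod_{T}\big(1+\kappa_{|T|}\,\sigma_T\big).
\end{equation}
Here the $y_i$ are auxiliary signs, $T$ ranges over the terminal sets of the connectors, and $\sigma_T$ is the product of the spins in $T$. Given an assignment $y'$, consider the map that multiplies $(y_i,\sigma_i)$ by $y'_i$ for every $i$. It preserves all factors of \eqref{eq:extended}, except those of the connectors of checks that $y'$ violates.

\emph{Proof of (P1).} Taking $y'=y^b$ shows that the law of $s$ is invariant under multiplication by $\chi_b$. By (a), any product of one to four distinct spins $s_v$ changes sign under some such multiplication. Hence it has mean zero.

\emph{Proof of (P2).} The same invariance shows that all labels in $\mathcal L$ are equally likely, so each has probability at most $2^{-10\lambda}\le K^{-10}$. It remains to treat $\bot$.

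Fix a check $B$, and delete the factors $r(\sigma_i)$ with $i\in B$ from \eqref{eq:extended}. This changes every probability by a factor of at most $((1+\eta)/(1-\eta))^3\le27$. Summing over the terminals used by the connectors of $B$ now gives a constant times $(1+\kappa_{|B|}\rho^{|B|}y_B)^{\lambda^2}$. All the remaining factors are invariant under the assignment that violates only $B$, and this assignment reverses $y_B$. Consequently
\[
P(y_B=-1)\le27\Big(\frac{1-\kappa_{|B|}\rho^{|B|}}{1+\kappa_{|B|}\rho^{|B|}}\Big)^{\lambda^2}\le27e^{-c\lambda^2}.
\]
By a union bound, $y=y^b$ for some $b$, except with probability $540\lambda Ke^{-c\lambda^2}$.

Condition on $y=y^b$ and on all terminals other than $s$. The spins $s_v$ belong to distinct gadgets and to no connector, so they are conditionally independent. The mean of $s_v$ is $\tanh(\artanh(\rho\chi_b(v))+\theta_v)$, where $\theta_v$ comes from the factor $r$ and $|\theta_v|\le\artanh\eta\le\gamma/3$. By (b), the mean of each $\phi_{b'}$ is within $2\gamma/3$ of $\rho\,\ind\{b'=b\}$. Hoeffding's inequality gives \eqref{eq:label}, except with probability $2|\mathcal L|e^{-K\gamma^2/18}$. For large $K$, the two failure probabilities sum to at most $K^{-10}$.
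\end{proof}

\begin{lemma}\label{lem:connector}
For $j\in\{2,3\}$ there are a constant $\kappa_j\in(0,1)$ and a \emph{connector} on terminals $\sigma_1,\dots,\sigma_j$ with the following properties. It adds one edge at each terminal and at most seven new vertices of degree three. Its couplings are bounded by $\beta$, and its fields are bounded by $H$ and vanish at the terminals. Summing over the new spins gives a factor proportional to $1+\kappa_j\sigma_1\cdots\sigma_j$.
\end{lemma}

\begin{proof}
For $j=2$, use one edge with coupling $\beta$. For $j=3$, introduce spins $z$ and $\omega_i,\omega_i'$ for $i=1,2,3$. Put coupling $\beta$ on the edges $\sigma_i\omega_i$ and $\omega_i\omega_i'$, coupling $J$ on the edges $z\omega_i$, and coupling $-J'$ on the triangle $\omega'_1\omega'_2\omega'_3$. Put field $-H$ on $z$. Write $\Sigma(\omega)=\omega_1\omega_2+\omega_1\omega_3+\omega_2\omega_3$, which takes only the values $3$ and $-1$.

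Summing over $z$ gives $2\exp g(\omega_1+\omega_2+\omega_3)$, where $g(t)=\log\cosh(Jt-H)$. Expand
\[
g(\omega_1+\omega_2+\omega_3)=A_0+A_1\sum_i\omega_i+A_2\Sigma(\omega)+A_3\,\omega_1\omega_2\omega_3 .
\]
Then $8A_2=g(3)-g(1)-g(-1)+g(-3)$ and $8A_3=g(3)-3g(1)+3g(-1)-g(-3)$. For $0<J<H/3$, both $g''$ and $g'''$ are positive on $[-3,3]$, so $A_2,A_3>0$. Also $A_1,A_2\to0$ as $J\to0$.

The weight of the triangle is proportional to $1-\theta\,\Sigma(\omega')$, where $(1-3\theta)/(1+\theta)=e^{-4J'}$. Summing over $\omega'$ gives a factor proportional to $1-\theta\tanh^2(\beta)\Sigma(\omega)$, and hence to $e^{-A'\Sigma(\omega)}$. Here $A'$ is continuous in $J'$, zero at $J'=0$, and positive at $J'=\beta$. So we can choose $0<J<\min\{\beta,H/3\}$ and $J'\in(0,\beta]$ such that $|A_1|\le H$ and $A'=A_2$.

Put field $-A_1$ on each $\omega_i$. Apart from the edges to the terminals, only the factor $\exp(A_3\omega_1\omega_2\omega_3)$ remains. Summing over $\omega$ proves the claim with $\kappa_3=\tanh(A_3)\tanh^3(\beta)$.
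\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:low}]
Use the random measure of Theorem~\ref{thm:memo}. Let $Y'$ be the output when $X_i$ is replaced by $\one$. Given $\mu$, it is independent of $X_i$. By \eqref{eq:dp} and (i),
\[
\Prob\big(\lab(Y)=\lab(X_i)\ne\bot\big)\le e^\eps\,\Prob\big(\lab(Y')=\lab(X_i)\ne\bot\big)+\delta\le d^{-2}+\delta .
\]
Summing over $i$ and using (ii) gives $\Prob(Y\in\cV_\mu)\le n\delta+o(1)$. Since $\E\mu(\cV_\mu)=1-o(1)$, the average error is at least $1-n\delta-o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
In this proof let $L=\log d$, $\xi\sim\mathcal N(0,I_d)$ and $u(y)=\langle\xi,y\rangle/\sqrt d$. Let $\mu_\xi(x)\propto e^{Lu(x)}$, with mean vector $m_\xi$. With probability $1-o(1)$, this measure lies in $\cI(G,\beta)$, and under it $u$ has mean $(1+o(1))L$ and variance at most $2$. So $\E\mu_\xi(u\ge L/2)=1-o(1)$.

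For each possible output $y$, integrate by parts along $y/\sqrt d$ as in the proof of Theorem~\ref{thm:memo}. Summing over $y$ gives
\[
\E[u(Y)\tanh u(Y)]\le1+L\sum_{i=1}^n\E g_i(Y),\qquad g_i(y)=\tanh(u(y))\,\frac{\langle y,X_i-m_\xi\rangle}d .
\]
Let $Y'$ be the output when $X_i$ is replaced by $\one$. Given $\xi$, it is independent of $X_i$, so $\E g_i(Y')=0$ and $\E|g_i(Y')|\le d^{-1/2}$. Since $|g_i|\le2$, applying \eqref{eq:dp} to the level sets of the positive and negative parts of $g_i$ gives
\[
\E g_i(Y)\le\E g_i(Y')+(e^\eps-1)\E|g_i(Y')|+4\delta\le2\eps/\sqrt d+4\delta .
\]
For $u\ge L/2$ we have $u\tanh u\ge L/3$. Hence $\Prob(u(Y)\ge L/2)\le3/L+12n(\eps/\sqrt d+\delta)$, and the claim follows by averaging over $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Theorems~\ref{thm:high} and~\ref{thm:all}. Since $\alpha\le1/2$ and $\delta\le\eps/d$, Proposition~\ref{prop:product} gives $n^\star\ge c\sqrt d/\eps$ for every $\beta$. If $\beta>\beta_c$ and $n\le d/\log^Cd$, then $n\delta=o(1)$, and Corollary~\ref{cor:low} shows that the error is $1-o(1)$. In this case, therefore, $n^\star\ge\max\{d/\log^Cd,\ c\sqrt d/\eps\}$.
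\end{proof}

\end{document}
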